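# The Learning Curves of Efficient Agnostic Learners Can Have Any Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** More data buys more accuracy, and for binary classes of finite VC dimension the exchange rate is well understood. With $m$ examples, the excess error decays like $1/m$ in the realizable case and like $1/\sqrt m$ in the agnostic case. Boosting shows that, for efficiently learnable classes, insisting on polynomial time does not change the first exponent. We show that it can change the second one arbitrarily. Assuming one-way functions exist, for every real $\alpha\in(0,1/2)$ there is a Boolean class of VC dimension one whose best polynomial-time agnostic learning curve is $m^{-\alpha}$, up to logarithms and a fixed polynomial in the instance length. The upper bound holds for all distributions of instances and labels, and the lower bound holds for all improper learners.

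## 1 Introduction

Anyone who considers collecting more data wants to know how quickly the error will fall. Statistical learning theory answers this for a learner with unlimited time. A learner that must run in polynomial time may need more examples, and there are two ways in which this could happen. Its learning curve might be multiplied by a factor that depends on the instance size $n$. Or the curve might have a smaller exponent, so that each additional digit of accuracy widens the gap.

In the realizable case the second possibility does not arise. Schapire [17] and Freund [8] proved that a class which is learnable in polynomial time at all is learnable in polynomial time from $\mathrm{poly}(n,\log(1/\epsilon))/\epsilon$ examples. No counterpart is known for the agnostic model of Kearns, Schapire and Sellie [14]:

> If a class is agnostically learnable in time $\mathrm{poly}(n,1/\epsilon)$, can it be learned efficiently from about $\mathrm{poly}(n)/\epsilon^2$ examples? If not, which exponents are possible?

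This paper settles both questions, assuming one-way functions exist. The answer to the first is no, and every real exponent larger than $2$ occurs.

We build on an idea of Shalev-Shwartz, Shamir and Tromer [19]. Each instance carries a cryptographic tag that determines the relevant hypothesis. A slow learner opens the tag by brute force, while a fast learner must recover what it needs from additional examples. To control the exponent, we make the cost of this recovery depend on the accuracy. Each key defines a hidden set, and the key can be computed from any $p$ points of which more than roughly $p^{1-\alpha}$ lie in that set. When the sample falls short of this threshold, a lookup table turns out to be almost as accurate as the hypothesis itself.

### 1.1 Related Work

Decatur, Goldreich and Ron [4] and Servedio [18] gave the first gaps between statistical and computational sample complexity. The device of spreading an encoded secret over many examples comes from these works. Blanc, Koch, Strassle and Tan [1] obtain arbitrary polynomial gaps in $n$, at VC dimension one, from worst-case assumptions. By the boosting theorem, no gap in the realizable setting can affect the exponent of $\epsilon$.

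The closest work is [19], which gives a gap in an agnostic setting with randomized hypotheses and a restricted example domain. Its efficient learner uses $O(n/\epsilon^2)$ examples. Daniely, Linial and Shalev-Shwartz [3] prove a gap for halfspaces over sparse vectors, and their efficient learner uses $\tilde O(n^2/\epsilon^2)$ examples. In both cases the efficient learning curve has exponent $1/2$. Kothari and Livni [15] relate efficient agnostic sample complexity to refutation, without determining which rates occur. Diakonikolas et al. [5] give statistical-query evidence for a gap between $1/\epsilon$ and $1/\epsilon^2$ in the narrower model of random classification noise.

Agnostic boosting algorithms [13, 9] have sample bounds with a fixed exponent of $\epsilon$. These bounds also involve the sample size or the output class of the weak learner, and both may depend on $\epsilon$. Section 4.1 shows that this dependence can be unavoidable.

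Our tools include the Guruswami–Sudan decoder [11] and a thresholding rule in the style of Donoho and Johnstone [6]. The main new ingredient is the set system, and its decoder, in Lemma 3.

## 2 The Formal Model

A class is a sequence $\mathcal H=(\mathcal H_n)$, where $\mathcal H_n$ consists of functions from $\mathcal X_n=\{0,1\}^{\mathrm{poly}(n)}$ to $\{0,1\}$. Examples are drawn i.i.d. from an arbitrary distribution $\mathcal D$ on $\mathcal X_n\times\{0,1\}$, and $\mathrm{err}(h)=\Pr[h(x)\ne y]$.

A learner $A$ receives $n$ and a sample $S$ of size $m$, and returns any Boolean circuit. It may be randomized. It is *efficient* if it runs in time $\mathrm{poly}(n,m)$. Its learning curve is
$$R_A(n,m)=\sup_{\mathcal D}\Big(\mathbb E\,\mathrm{err}(A(S))-\min_{h\in\mathcal H_n}\mathrm{err}(h)\Big).$$

We study the *efficient exponent*
$$\alpha(\mathcal H)=\sup\{\alpha\ge0:\ \text{some efficient } A \text{ has } R_A(n,m)\le \mathrm{poly}(n)\,m^{-\alpha}\text{ for all } n,m\}.$$
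A class is efficiently agnostically learnable in the usual sense exactly when $\alpha(\mathcal H)>0$. For statistical reasons, $\alpha(\mathcal H)\le 1/2$ as soon as some $\mathcal H_n$ contains two distinct functions.

It is convenient to compare predictors with the zero function. Put $b(x)=\mathcal D(x,1)-\mathcal D(x,0)$ and
$$\mathrm{gain}(h)=\mathrm{err}(0)-\mathrm{err}(h)=\sum_{x:\,h(x)=1}b(x).$$
Logarithms are in base two. A quantity is *negligible* if it is $n^{-\omega(1)}$. Implicit constants may depend on $\alpha$.

### 2.1 A Warm-up Example

This subsection is motivation only. Suppose that each hypothesis is a pseudorandom table with $N$ cells. An efficient learner can treat the table as arbitrary, which gives excess error $O(\sqrt{N/m})$. If $N$ is polynomial, the exponent is $1/2$. If $N$ is superpolynomial, even constant accuracy is out of reach. So an intermediate exponent calls for a key that is exposed when the hypothesis has large gain and can stay hidden when the gain is small.

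List decoding behaves in this way.

**Fact (Guruswami and Sudan [11]).** *Let $\mathbb F$ be a finite field. Given $k\geq 1$ and $u$ distinct pairs in $\mathbb F^2$, one can list, in time $\mathrm{poly}(u,|\mathbb F|)$, all polynomials of degree less than $k$ whose graph contains more than $\sqrt{ku}$ of the pairs.*

Encode the key as a polynomial, and restrict the table to its graph. Any $p$ points, more than $\sqrt{kp}$ of which lie on the graph, expose the key. The whole plane exposes nothing, and $\sqrt p$ of its $p$ points lie on the graph. The threshold is nearly tight, but its exponent is again $1/2$. We need an equally tight threshold at $p^{1-\alpha}$, valid for every subset of the domain.

## 3 Formal derivation of the exponents

We assume that there are one-way functions secure against polynomial-size circuits. This has two standard consequences, with security parameter $k$.

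- **Pseudorandom functions [10, 12].** There is a polynomial-time family $F_\kappa:\{0,1\}^k\to\{0,1,2,3\}$, indexed by $\kappa\in\{0,1\}^k$. For uniform $\kappa$, polynomial-size oracle circuits distinguish $F_\kappa$ from a random function with advantage $k^{-\omega(1)}$.
- **Commitments [16, 12].** There is a randomized polynomial-time map $\mathrm{Com}_\rho$ on $(k+2)$-bit values, where $\rho$ is a public random string. All but a $k^{-\omega(1)}$ fraction of the strings $\rho$ are *binding*, meaning that no string is a commitment to two different values. Given $\rho$, polynomial-size circuits distinguish commitments to any two values with advantage $k^{-\omega(1)}$.

**Theorem 1.** *Assume one-way functions exist. For every real $\alpha\in(0,1/2)$ there is a class $\mathcal H$ of VC dimension one, whose members have polynomial-size circuits, with the following properties.*

- *An inefficient learner achieves $R_A(n,m)=O(m^{-1/2})$.*
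- *For every efficient $A$ and every integer $c\ge1$, for all large $n$ and all $n\le m\le n^c$,*
$$R_A(n,m)\ \ge\ \frac{m^{-\alpha}}{15\cdot4^c\lceil\log n\rceil}.$$
- *An efficient learner achieves $R_A(n,m)=O(n^4m^{-\alpha}\log m)$ for all $n$ and all $m\ge2$.*

*Consequently $\alpha(\mathcal H)=\alpha$.*

For the last assertion, note that a bound $\mathrm{poly}(n)\,m^{-\alpha'}$ with $\alpha'>\alpha$ would contradict the second item at $m=n^c$ for large $c$. For inverse-polynomial $\epsilon\le1/n$, the theorem gives the following picture.

| | Samples | Time |
|---|---|---|
| Opening the tags | $O(\epsilon^{-2})$ | exponential |
| Any learner | at most $\epsilon^{-1/\alpha}/\mathrm{polylog}(n)$ | superpolynomial |
| Decoding and a table | $\tilde O\big((n^4/\epsilon)^{1/\alpha}\big)$ | polynomial |

We now define the class. Let $K_0$ be a sufficiently large constant, depending on $\alpha$.

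**Scales.** A *scale* is a tuple $(K,r,Q,k)$ of integers, where $K$ and $Q$ are powers of two and
$$K_0\le K\le n,\qquad 2\le Q\le K,\qquad 1\le r\le\log\log K,\qquad 2r\log K\le k\le K.$$
Write $W=(\log K)^2$ and $M=\lfloor K^{1/r}\rfloor$. In an *$\alpha$-scale*, $Q$ is the least power of two with $Q\ge K^{\alpha/(1-\alpha)}$, and $k=\lfloor M^{1-2\alpha}\rfloor$. Since $K_0$ is large, every allowed pair $(K,r)$ gives an $\alpha$-scale.

Let $\mathbb F$ be the field with $K$ elements, and let
$$U=\mathbb F^r\times[Q^r].$$
We write its points as $z=(t,i)$, where $t=(t_1,\dots,t_r)$. Since $|U|=(KQ)^r\le2^k$, we can encode them as $k$-bit strings.

**Tests.** A *test* is a function $\psi:U\times[r]\times\mathbb F\to\{0,1\}$ from a $K^2$-wise independent family in which each value equals $1$ with probability $1/Q$. Concretely, evaluate a random polynomial of degree less than $K^2$ over a sufficiently large field of size $2^{O(r\log K)}$, and check whether the first $\log Q$ bits vanish. A test is *good* if it satisfies two conditions.

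- **(G1)** For all $t,v\in\mathbb F^r$, at most $W$ points $z=(t,i)$ have $\psi(z,j,v_j)=1$ for every $j$.
- **(G2)** For every $j$ and every $L\subseteq\mathbb F$ with $|L|\le Q$, at most $K$ points $z\in U$ have $\sum_{v\in L}\psi(z,j,v)>W$.

**Lemma 1.** *A random test is good with probability $1-K^{-\omega(1)}$.*

The proof is in Appendix A.

**Hypotheses.** A key $\kappa\in\{0,1\}^k$ defines the polynomial $s_\kappa(X)=\sum_{l=0}^{k-1}\kappa_lX^l$ over $\mathbb F$. Together with a test, it defines the hidden set
$$G_\kappa=\{z=(t,i)\in U:\ \psi(z,j,s_\kappa(t_j))=1\text{ for all }j\in[r]\}.$$

A *tag* $\tau$ consists of a scale, a test $\psi$, a public string $\rho$ and a string $\sigma$. It is *valid* if $\psi$ is good, $\rho$ is binding, and $\sigma$ is a commitment to some $(\kappa,\beta)\in\{0,1\}^k\times\{0,1,2,3\}$. This pair is then unique. Instances are pairs $(\tau,z)$, padded to length $\mathrm{poly}(n)$. For a valid tag, define
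$$h_\tau(\tau',z)=1\quad\Longleftrightarrow\quad \tau'=\tau,\quad z\in G_\kappa,\quad F_\kappa(z)=\beta. \tag{1}$$

The class $\mathcal H_n$ consists of the zero function and all $h_\tau$ for valid tags with an $\alpha$-scale. Each member has a circuit of size $\mathrm{poly}(n)$.

### Efficient Learners Cannot Beat the Exponent $\alpha$

We state the lower bound for general scales, since it is used again in Section 4.

**Lemma 2.** *Let $(K,r,Q,k)$ be a scale depending on $n$, with $r$ constant and $k\ge n^{\Omega(1)}$. Let $m=m(n)\le(KQ)^r$. Suppose a class contains the zero function and $h_\tau$ for every valid tag with this scale. Then every efficient learner satisfies, for large $n$,*
$$R_A(n,m)\ge\frac1{15\,Q^r\lceil\log n\rceil}.$$

*Proof.* Put $\ell=\lceil\log n\rceil$ and $\gamma=1/(3\ell)$. Choose $\psi,\rho,\kappa,\beta$ independently at random, and form $\tau$ by committing to $(\kappa,\beta)$. Call $z\in U$ *marked* if $F_\kappa(z)=\beta$.

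The distribution draws $(\tau,z)$ with $z$ uniform in $U$. The label is $1$ with probability $(1+\gamma)/2$ if $z$ is marked, and with probability $(1-\gamma)/2$ otherwise. Thus $b(\tau,z)$ is $\gamma/|U|$ at marked points and $-\gamma/|U|$ at the others.

First consider the best hypothesis. For fixed $\kappa$ and $z$, the event $z\in G_\kappa$ has probability $Q^{-r}$ over $\psi$. Independently, $z$ is marked with probability $1/4$ over $\beta$. So the predictor in (1) has expected gain $\gamma/(4Q^r)$. The tag is invalid with negligible probability. Hence the best gain in the class has expectation at least $\gamma/(4Q^r)-n^{-\omega(1)}$.

Now consider the learner. Draw a sample, run $A$ to obtain $h$, draw a fresh example $(x,y)$, and output $h(x)(2y-1)$. The expected output is the expected gain of $A$. This experiment runs in time $\mathrm{poly}(k)$, and it never uses the set $G_\kappa$. The key enters only through the commitment and through calls to $F_\kappa$.

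We may therefore replace the commitment by a commitment to zeros, and then replace $F_\kappa$ by a random function. Each replacement changes the expected output negligibly.

In the resulting experiment, points are marked independently with probability $1/4$, and independently of the tag. Condition on the sample and on the learner's coins. If $z$ occurs at most $\ell$ times, the posterior odds that it is marked are at most
$$\frac13\Big(\frac{1+\gamma}{1-\gamma}\Big)^{\ell}\le\frac13(1+3\gamma)^\ell\le\frac e3<1.$$
Predicting $1$ at such a point contributes no positive expected gain. A given point occurs more than $\ell$ times with probability at most $\binom m\ell|U|^{-\ell}\le1/\ell!$. So the learner's expected gain is at most $\gamma/\ell!$, which is negligible.

Since $Q^r\le n^r$, the expected excess error is at least $\gamma/(5Q^r)$ for large $n$. Some distribution in the family attains this average. ∎

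To obtain the second item of Theorem 1, take the $\alpha$-scale in which $r=c$ and $K$ is the least power of two with $K\ge m^{(1-\alpha)/c}$. For large $n$ we have $n^{1/(2c)}\le K\le2n^{1-\alpha}\le n$, and so $k\ge n^{\Omega(1)}$. Moreover,
$$(KQ)^r\ge K^{r/(1-\alpha)}\ge m,\qquad Q^r\le2^rK^{r\alpha/(1-\alpha)}\le4^cm^\alpha.$$
Lemma 2 now gives the claimed bound. It applies to every sequence $m(n)\in[n,n^c]$, so the bound holds uniformly over that range.

### Inefficient Learning Achieves the Exponent $1/2$

Distinct hypotheses have disjoint supports. Hence no two instances can receive both of the patterns $(1,1)$ and $(1,0)$, and the VC dimension is at most one. Empirical risk minimization can be carried out by exhaustive search, and its expected excess error is $O(m^{-1/2})$ [20].

### Efficient Learning Achieves the Exponent $\alpha$

We need two lemmas, both proved in Appendix A. The first is the decoding property sought in the warm-up.

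**Lemma 3.** *There is an algorithm that takes an $\alpha$-scale, a good test and a set $P\subseteq U$, runs in time $\mathrm{poly}(K,|P|)$, and outputs a list containing every key $\kappa$ with*
$$|P\cap G_\kappa|>K^4|P|^{1-\alpha}.$$
*The degree of the polynomial depends only on $\alpha$.*

For a sample of size $m$, let $N(x)$ be the number of occurrences of $x$. Let $B(x)$ be the number of its occurrences with label $1$ minus the number with label $0$.

**Lemma 4.** *There is an absolute constant $C$ such that the following holds with $\Lambda=C\log m$, for every $\mathcal D$ and every $m\ge2$. With probability at least $1-1/m$, every $x$ that occurs in the sample satisfies*
$$|B(x)-m\,b(x)|\le\Lambda\sqrt{N(x)}.$$

We describe the learner for $2m$ examples. It builds a list of predictors from the first $m$.

- It includes the zero function.
- It includes the table $h_{\rm tab}$, which predicts $1$ exactly when $B(x)>\Lambda\sqrt{N(x)}$.
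- For every well-formed tag $\tau$ in the sample and every $u\in[m]$, it runs the decoder on $P_{\tau,u}=\{z:N(\tau,z)\ge u\}$. For each key returned and each of the four values of $\beta$, it includes the predictor given by (1).

The learner does not check validity. It simply halts any run of the decoder that exceeds the time bound of Lemma 3. Finally, it returns the listed predictor with the fewest errors on the other $m$ examples. The running time and the list size are $\mathrm{poly}(n,m)$.

Let $h^*$ be an optimal hypothesis. If it is zero, it is on the list. So suppose that $h^*=h_\tau$, with key $\kappa$. We show that whenever $h^*$ is missing from the list, the table is an adequate substitute.

If $h^*$ is missing, then Lemma 3 and the bound $|P_{\tau,u}|\le m/u$ give
$$|P_{\tau,u}\cap G_\kappa|\le n^4(m/u)^{1-\alpha}\qquad\text{for all }u.$$
Using $\sqrt N\le\sum_{u=1}^Nu^{-1/2}$, we obtain
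$$\sum_{x:\,h^*(x)=1}\sqrt{N(x)}\ \le\ \sum_{u\ge1}u^{-1/2}\,|P_{\tau,u}\cap G_\kappa|\ \le\ n^4m^{1-\alpha}\sum_{u\ge1}u^{\alpha-3/2}\ =\ O(n^4m^{1-\alpha}). \tag{2}$$
The series converges because $\alpha<1/2$.

Suppose also that the event of Lemma 4 holds. Then every $x$ selected by the table has $b(x)>0$. Furthermore, every $x$ satisfies
$$m\,b(x)\,h_{\rm tab}(x)\ \ge\ B(x)-\Lambda\sqrt{N(x)}.$$
For a selected point this follows from Lemma 4. For any other point the right side is at most zero. Summing over the support of $h^*$ and applying (2) gives
$$\mathrm{gain}(h_{\rm tab})\ \ge\ \frac1m\sum_{x:\,h^*(x)=1}B(x)\ -\ O(n^4m^{-\alpha}\log m).$$

The first term on the right is the empirical gain of the fixed predictor $h^*$. Its expected absolute deviation from $\mathrm{gain}(h^*)$ is at most $m^{-1/2}$. Hence the best predictor on the list has expected excess error at most
$$O(n^4m^{-\alpha}\log m)+m^{-1/2}+1/m.$$
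By Hoeffding's inequality, selecting from the list with the remaining examples adds $O(\sqrt{\log(nm)/m})$. This proves the third item and completes the proof of Theorem 1. ∎

## 4 Further gaps between realizable and agnostic learning

### 4.1 Accurate Predictors Must Be Large

Schapire [17] also showed that an efficiently learnable class can be learned, in the realizable case, with predictors of size $\mathrm{poly}(n,\log(1/\epsilon))$. The agnostic counterpart of this statement fails as well, no matter how many examples are supplied.

**Corollary 1.** *Let $\mathcal H$ be the class of Theorem 1. Suppose that, for every $\epsilon$, a learner running in time $\mathrm{poly}(n,1/\epsilon)$ achieves expected excess error $\epsilon$ with circuits described by $\mathrm{poly}(n)\,\epsilon^{-\lambda}$ bits, where $\lambda\geq0$. Then $\lambda\ge1/\alpha-2$.*

*Proof.* Draw $\mathrm{poly}(n)\,\epsilon^{-\lambda-2}$ examples and run the learner on their empirical distribution. Apply Hoeffding's inequality and a union bound to the possible outputs and to one optimal hypothesis. The expected largest difference between empirical and true error is $O(\epsilon)$. So the expected excess error under $\mathcal D$ is $O(\epsilon)$. This gives $\alpha=\alpha(\mathcal H)\ge1/(\lambda+2)$. ∎

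Thus efficient learners must return circuits whose size grows polynomially in $1/\epsilon$, although the optimal hypothesis always has size $\mathrm{poly}(n)$.

### 4.2 An Efficiently Learnable Class with Exponent Zero

The standard separations between efficient realizable and agnostic learning use specific assumptions, such as the hardness of noisy parity or of lattice problems [7, 21]. A different choice of scales gives a separation from any one-way function.

**Theorem 2.** *If one-way functions exist, there is a class of VC dimension one that is efficiently learnable in the realizable case, under every distribution, and has $\alpha(\mathcal H)=0$.*

*Proof.* Use the construction of Section 3 with the scales in which $k=M$ and $Q$ is the least power of two exceeding $W$.

For $m=n^c$, apply Lemma 2 with $r=c+1$ and with $K$ the largest power of two not exceeding $n$. Since $Q=O(\log^2n)$, the excess error is at least $1/\mathrm{polylog}(n)$. This holds for every $c$, so $\alpha(\mathcal H)=0$.

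For the realizable case, Occam's razor [2] shows that it suffices to find a consistent circuit of size $\mathrm{poly}(n)$ in polynomial time. If no example is positive, return zero. Otherwise, the positive instances share a valid tag and their points form a set $P\subseteq G_\kappa$. If $|P|<K^3$, return the indicator of these instances.

Suppose that $|P|\ge K^3$. Call $a\in\mathbb F$ *rich for $j$* if more than $K$ points of $P$ have $t_j=a$. If every $j$ had at most $kW$ rich elements, then (G1) would give
$$|P|\le rK^2+W(kW)^r\le rK^2+W^{r+1}K<K^3.$$
So some $j$ has $g>kW$ rich elements.

For each such element $a$, list the values $v$ with $\psi(z,j,v)=1$ at every $z\in P$ having $t_j=a$. The list contains $s_\kappa(a)$. It has at most $W$ entries, since any $W+1\le Q$ of them would violate (G2).

We obtain $u\le gW$ pairs $(a,v)$, of which $g>\sqrt{ku}$ lie on the graph of $s_\kappa$. The Guruswami–Sudan algorithm therefore lists $\kappa$. Try each listed key with each $\beta$, and return a predictor of the form (1) that is consistent with the sample. ∎

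## 5 Discussion

If one-way functions exist, the efficient agnostic exponents of nontrivial Boolean classes fill the whole interval $[0,1/2]$. The VC dimension does not determine the exponent, since all our classes have dimension one. No general procedure, by boosting or otherwise, can bring all efficient agnostic learners to a common exponent.

Our lower bound covers every polynomial sample size, and it does not cover arbitrarily large $m$ for fixed $n$. Some such restriction is necessary, because time $\mathrm{poly}(m)$ eventually suffices for exhaustive search. A complexity assumption is also necessary: if $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient learner can open the tags.

Like those of [4, 19], our classes are artificial. It remains open whether some natural Boolean class has an efficient exponent strictly between $0$ and $1/2$. It would also be interesting to obtain intermediate exponents from a worst-case assumption, as [1] does for gaps in $n$.

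## A Technical Results

### A.1 Proof of Lemma 1

A violation of (G1) is witnessed by $t$, $v$ and $W$ points at which all $rW$ relevant values of $\psi$ equal $1$. Since $rW\le K^2$, these values are independent. The probability of a violation is therefore at most
$$K^{2r}\binom{Q^r}{W}Q^{-rW}\le\frac{K^{2r}}{W!}.$$

A violation of (G2) is witnessed by $j$, a set $L$, a choice of $K$ points, and $W$ elements of $L$ for each point. This involves $KW\le K^2$ values of $\psi$. Using $|U|\le K^{2r}$, the probability is at most
$$r\,2^K\Big(K^{2r}\binom QWQ^{-W}\Big)^K\le r\Big(\frac{2K^{2r}}{W!}\Big)^K.$$

Both bounds are $K^{-\omega(1)}$, because $W!\ge2^W=K^{\log K}$ and $r\le\log\log K$. ∎

### A.2 Proof of Lemma 3

For $P\subseteq U$, $j\in[r]$ and $a,v\in\mathbb F$, let
$$P(j,a,v)=\{z=(t,i)\in P:\ t_j=a,\ \psi(z,j,v)=1\}.$$
A point of $P\cap G_\kappa$ with $t_j=a$ always belongs to $P(j,a,s_\kappa(a))$.

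**The algorithm.** We call $\mathrm{Decode}(P,[r])$, where $\mathrm{Decode}(P,J)$ is the following recursive procedure. If $|P|<K^3$ or $J=\emptyset$, it stops. Otherwise, it does the following for every $j\in J$.

1. Give the pair $(a,v)$ the weight $|P(j,a,v)|$. For each $a$, call the $Q$ heaviest pairs $(a,v)$ *leading*, breaking ties arbitrarily.
2. Sort the $KQ$ leading pairs by decreasing weight. For every $u\le KQ$, run the Guruswami–Sudan algorithm on the first $u$ pairs. Output each key whose polynomial is found.
3. Call $\mathrm{Decode}(P(j,a,v),J\setminus\{j\})$ for every pair of positive weight, whether or not it is leading.

In every call, all points of $P$ agree on $t_j$ for each $j\notin J$.

**The weights.** Fix a call that does not stop at once, write $p=|P|\ge K^3$, and fix $j\in J$. Let $w_a$ be the total weight of the leading pairs with first entry $a$. Apply (G2) to the set of their second entries. Each point with $t_j=a$ contributes at most $W$ to $w_a$, except for at most $K$ points that contribute at most $Q$ each. Therefore
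$$\sum_aw_a\le Wp+K^2Q\le2Wp. \tag{3}$$
A pair $(a,v)$ that is not leading has weight at most $w_a/Q$.

**Running time.** Let $d=\lceil2/\alpha\rceil$, so that $Q^d\ge K^2$. Treating the leading pairs and the others separately, (3) gives
$$\sum_{a,v}|P(j,a,v)|^d\le(2Wp)^d+K^2(2Wp/Q)^d\le2(2Wp)^d.$$
So the sum of the $d$-th powers of the set sizes grows by a factor of at most $2r(2W)^d$ from one level of the recursion to the next. The depth is at most $r$, and
$$\big(2r(2W)^d\big)^r=2^{O((\log\log K)^2)}\le K$$
for $K\geq K_0$. Every recursive call has a nonempty set. Hence an input of size $p_0\geq1$ generates at most $(r+1)Kp_0^d$ calls. Each takes time $\mathrm{poly}(K,p_0)$.

**Correctness.** Fix a key $\kappa$ that is never output. Write $s=s_\kappa$ and $\Gamma=4W/(1-2\alpha)$. We prove by induction on $|J|$ that every call satisfies
$$|P\cap G_\kappa|\le K^3(1+r\Gamma)^{|J|}\,|P|^{1-\alpha}. \tag{4}$$
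This implies the lemma, since $(1+r\Gamma)^r\le K$ for $K\ge K_0$.

If $|P|<K^3$, then (4) is immediate. If $J=\emptyset$, all points share the same $t$, and (G1) gives $|P\cap G_\kappa|\le W$. For the inductive step, put $p=|P|$ and fix $j\in J$.

First consider the elements $a$ for which $(a,s(a))$ is leading. Enumerate them as $a_1,a_2,\dots$ in the sorted order, and let $u_l$ be the rank of $(a_l,s(a_l))$ among all leading pairs. The first $u_l$ pairs include $l$ points on the graph of $s$. Since $s$ was not found, we have $l\le\sqrt{ku_l}$. By (3) and the sorting,
$$|P(j,a_l,s(a_l))|\le\frac{2Wp}{u_l}\le\frac{2Wpk}{l^2}.$$
Let $I_j=\{a_l:l\le M\}$. Since $k\le M^{1-2\alpha}$,
$$\sum_{l>M}|P(j,a_l,s(a_l))|^{1-\alpha}\le2Wk\,p^{1-\alpha}\sum_{l>M}l^{2\alpha-2}\le\frac{2W}{1-2\alpha}\,p^{1-\alpha}.$$

Next consider the elements $a$ for which $(a,s(a))$ is not leading. There are at most $K$ such pairs, and their total weight is at most $\sum_aw_a/Q\le2Wp/Q$. By Hölder's inequality, the sum of the $(1-\alpha)$-th powers of their weights is at most
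$$K^\alpha(2Wp/Q)^{1-\alpha}\le2Wp^{1-\alpha}.$$
Here we used $Q^{1-\alpha}\ge K^\alpha$. Combining the two estimates gives
$$\sum_{a\notin I_j}|P(j,a,s(a))|^{1-\alpha}\le\Gamma p^{1-\alpha}. \tag{5}$$

Now count the points of $P\cap G_\kappa$. Those with $t_j\in I_j$ for all $j\in J$ have at most $M^r\le K$ possible vectors $t$. By (G1), there are at most $WK\le K^3$ of them. Every other point lies in $P(j,a,s(a))$ for some $j\in J$ and some $a\notin I_j$. The induction hypothesis and (5) give
$$|P\cap G_\kappa|\ \le\ K^3+r\Gamma\,K^3(1+r\Gamma)^{|J|-1}p^{1-\alpha}\ \le\ K^3(1+r\Gamma)^{|J|}p^{1-\alpha}.$$
This proves (4). ∎

### A.3 Proof of Lemma 4

Let $\mu(x)=\mathbb E\,N(x)$, so that $\sum_x\mu(x)=m$.

At most $m$ instances have $\mu(x)\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-1/(2m)$ all of them satisfy
$$\max\big\{|N(x)-\mu(x)|,\ |B(x)-m\,b(x)|\big\}=O\big(\sqrt{\mu(x)\log m}+\log m\big).$$
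The bound on $N(x)$ implies $\mu(x)\le2N(x)+O(\log m)$. Substituting this into the bound on $B(x)$ gives $|B(x)-m\,b(x)|=O(\sqrt{N(x)}\log m)$ whenever $N(x)\ge1$.

If $\mu(x)<1$, then $\Pr[N(x)\ge u]\le\mu(x)^u/u!\le\mu(x)/u!$ for every integer $u\geq1$. The sum over all such $x$ is at most $m/u!$, which is at most $1/(2m)$ for a suitable $u=O(\log m)$. Outside this event, all these instances satisfy
$$|B(x)-m\,b(x)|\le N(x)+1=O(\log m).$$
Taking $C$ large enough covers both cases. ∎
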